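# A SQUARE-ROOT LAW FOR INFORMATION COLLECTION IN LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear program (LP) has a bounded feasible region and $M$ objective coefficients with a nonsingular Gaussian prior. The coefficients can be measured one at a time, with Gaussian noise. We ask how many measurements a tractable policy needs in order to do as well as the Bayes-optimal policy does with $N$. We give a variant of the knowledge gradient policy that solves polynomially many LPs. Up to a small additive error, it matches the optimal expected opportunity cost with $\tilde O(\sqrt M\,(N+N_0))$ measurements, where $N_0\ge M$ is the number of measurements that the prior is worth. For independent unit-variance priors, unit noise, and $N\le M$, it comes within any fixed factor above one, with a similar additive error, after $\tilde O(M\sqrt N)$ measurements. For policies that access the feasible region only through polynomially many calls to an LP solver, neither square root can be replaced by a smaller power. The original knowledge gradient policy can require exponentially many measurements.

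**Key words.** optimal learning, knowledge gradient, stochastic linear programming, oracle complexity

**AMS subject classifications.** 90C05, 90C15, 62L05, 68Q17

## 1. Introduction

Let $\mathcal A\subset\mathbb R^M$ be a polytope, and consider the LP

$$V(c)=\max_{x\in\mathcal A}\ c^Tx. \tag{1.1}$$

Ryzhov and Powell [21] posed the problem of learning the objective of (1.1). The vector $c$ has a Gaussian prior, a limited number of noisy measurements of its components are made in sequence, and a feasible solution is then implemented. The best measurement policy solves a dynamic program over all posterior distributions. They proposed the knowledge gradient (KG) policy as a computable substitute and proved that it learns the optimal value in the limit of infinitely many measurements.

The model is meant for expensive measurements, such as test markets or soil analyses. The main question is therefore how much of a finite budget is lost by using a computable policy. A simple baseline matches any $N$-measurement policy by measuring every coefficient $N$ times, at a loss of a factor $M$. We show that, for policies built on an LP solver and budgets at least as informative as the prior, the worst-case loss is $M^{1/2+o(1)}$.

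Earlier comparisons with the Bayes-optimal policy rely on diminishing returns [11]. Wang and Powell [23] obtain finite-budget guarantees for KG under submodularity assumptions, and Kandasamy et al. [13] do so for a posterior sampling policy. Diminishing returns fail even for independent Gaussian beliefs [9, 23]. Greedy design has been analyzed without submodularity for quadratic loss [6, 18], but there the posterior risk does not depend on the observations.

The closest algorithmic work is frequentist. Chen et al. [8] and Katz-Samuels et al. [14] identify an optimal combinatorial solution using optimization oracles. The latter compete with the best fixed allocation chosen with knowledge of the true objective, when that allocation is followed by maximum likelihood estimation. Our Proposition 4.1 is a Bayesian relative of their result. A further step is needed to compete with arbitrary policies, and the square root arises in that step. Maiti, Xu, and Jamieson [16] show that adaptivity can save polynomial factors in minimax sample complexity. Bennouna et al. [3] characterize the noiseless data that determine the solution of an LP. None of these works gives a guarantee against the Bayes-optimal policy for (1.1).

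Our contributions are as follows. (1) Section 3 shows that KG can need exponentially many measurements, and derives a modified policy. (2) Section 4 proves that this policy competes with the Bayes-optimal policy on every bounded LP and every nonsingular Gaussian prior. The guarantee allows a small additive error and a budget of $\tilde O(\sqrt M(N+N_0))$, with $N_0$ defined in section 2. The factor $\sqrt M$ can be replaced by the logarithm of the number of edge directions of $\mathcal A$. For bounded signal-to-noise ratios, it can be replaced by $\sqrt N$ at a small multiplicative loss in opportunity cost. (3) Section 5 proves that both square roots are necessary. This lower bound needs no complexity assumption, but it applies only to policies that see $\mathcal A$ through a solver.

## 2. Mathematical model

We assume that $\mathcal A$ has more than one point. Let $x^*(y)$ be the lexicographically smallest optimal vertex for the objective $y$. The true objective is $c\sim\mathcal N(c^0,\Sigma^0)$, with $\Sigma^0\succ0$. Measuring $j$ returns $c_j$ plus independent $\mathcal N(0,\lambda_j)$ noise, where $\lambda_j>0$. Policies may randomize and may use the whole history.

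Write $\mathbb E^n$ for expectation given the history at time $n$, and $\mathbb E^n_j$ if the next measurement is also known to be $j$. The letter $Z$ denotes a standard Gaussian variable or vector, independent of everything previously introduced. If coefficient $j$ has been measured $a_j$ times, the posterior is $\mathcal N(c^n,\Sigma^n)$ with

$$\Sigma^n=\Sigma(a):=\big((\Sigma^0)^{-1}+\operatorname{diag}(a_j/\lambda_j)\big)^{-1}.$$

A measurement of $j$ has the effect [10]

$$c^{n+1}=c^n+Zv^n_j,\qquad \Sigma^{n+1}=\Sigma^n-v_j^n(v_j^n)^T,\qquad v^n_j=\frac{\Sigma^ne_j}{\sqrt{\lambda_j+\Sigma^n_{jj}}}.$$

The best decision after $N$ measurements is $x^*(c^N)$. Thus the expected opportunity cost of a policy $\pi$, and its optimal value, are

$$OC^\pi(N)=\mathbb EV(c)-\mathbb E^\pi V(c^N),\qquad OC^*(N)=\inf_\pi OC^\pi(N).$$

Our bounds use four parameters.

- $\Delta=\max_{x,x'\in\mathcal A}\big((x-x')^T\Sigma^0(x-x')\big)^{1/2}$ sets the scale of the problem.
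- $N_0$ is the least value of $\sum_ja_j$ over positive integer vectors $a$ with $\operatorname{diag}(a_j/\lambda_j)\succeq(\Sigma^0)^{-1}$. It counts the measurements needed to equal the precision of the prior.
- $\rho=\max\{1,\max_j\Sigma^0_{jj}/\lambda_j\}$ bounds the signal-to-noise ratio.
- $D$ is the number of edge directions of $\mathcal A$, with parallel edges counted once.

In the *unit model*, $\Sigma^0=I$ and all $\lambda_j=1$, so that $N_0=M$ and $\rho=1$.

Finally, let $U(y,\Sigma)=\mathbb EV(y+\Sigma^{1/2}Z)$. By Jensen's inequality, $U$ is nondecreasing in $\Sigma$ for the semidefinite order. The same holds with any convex function in place of $V$.

## 3. The barycentric knowledge gradient policy

KG measures the $j$ that maximizes $\mathbb E^n_jV(c^{n+1})-V(c^n)$. This quantity is known to undervalue information that is useful only in bulk [9]. In an LP, the resulting delay can be exponential.

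**Proposition 3.1.** *For all large $k$ there is an LP in the unit model, with $O(k)$ variables and constraints, such that $OC^*(M^2)=O(1)$ while $OC^{KG}(T)=\Omega(\sqrt k)$ for every $T\le e^{k/3}$.*

The proof is given in the appendix.

### 3.1. Derivation

We keep the one-step look-ahead, but apply it to the posterior mean of the optimal solution. Fix a *tilt* $\gamma\ge0$, which is zero except in Theorem 4.3(b). Put $\tilde c=c+\gamma c^0$ and $\tilde c^n=c^n+\gamma c^0$, and define

$$\bar x^n=\mathbb E^nx^*(\tilde c)\in\mathcal A,\qquad \Psi^n=\mathbb E^n\big[V(\tilde c)-\tilde c^T\bar x^n\big],\qquad \nu^n_j=\Psi^n-\mathbb E^n_j\Psi^{n+1}.$$

For $\gamma=0$, $\Psi^n$ is the one-period regret of Thompson sampling [20]. Let $H^n$ be the Hessian of $U(\cdot,\Sigma^n)$ at $\tilde c^n$. The next lemma uses standard identities for Gaussian smoothing [1, 4].

**Lemma 3.2.** *(a) The matrices $H^n$ are positive semidefinite, form a martingale under every policy, and satisfy*

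$$\mathbb E^n\big[(c-c^n)\,x^*(\tilde c)^T\big]=\Sigma^nH^n. \tag{3.1}$$

*This remains true if $V$ is any Lipschitz convex function and $x^*$ is its gradient.*

*(b) $\Psi^n=\operatorname{tr}(\Sigma^nH^n)\le\Delta\sqrt M$, and $\nu_j^n=(v^n_j)^TH^nv^n_j$.*

*Proof.* Since $\nabla V=x^*$ almost everywhere, $\nabla_yU(y,\Sigma)=\mathbb Ex^*(y+\Sigma^{1/2}Z)$. Differentiating the Gaussian density in this expression gives (3.1), and convexity gives $H^n\succeq0$. By the tower property,

$$U(\tilde c^n+y,\Sigma^n)=\mathbb E^n_jU(\tilde c^{n+1}+y,\Sigma^{n+1}).$$

The first two derivatives in $y$ are bounded, so we may differentiate twice to obtain the martingale property.

Next, $\Psi^n=\mathbb E^n(c-c^n)^Tx^*(\tilde c)$, which is the trace of (3.1). Subtracting a fixed feasible point from $x^*(\tilde c)$ and applying the Cauchy–Schwarz inequality gives the upper bound. Finally, $\mathbb E^n_j\Psi^{n+1}=\operatorname{tr}\big((\Sigma^n-v^n_j(v^n_j)^T)H^n\big)$. □

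### 3.2. Computation

The index is a small modification of the parametric LP formula of [21]. Draw $y\sim\mathcal N(\tilde c^n,\Sigma^n-v_j^n(v_j^n)^T)$. Suppose that $z\mapsto V(y+zv_j^n)$ has breakpoints $z_i$, at which its slope jumps by $\delta_i$. Then

$$\nu^n_j=\mathbb E\sum_i\delta_i\,\phi(z_i),$$

where $\phi$ is the standard normal density. The KG factor uses $y=c^n$ and has the normal loss function in place of $\phi$.

There is no need to enumerate the breakpoints. Fix $x_0\in\mathcal A$ and draw $\xi\sim\mathcal N(0,\Sigma^n)$. By (3.1),

$$\frac{\xi_j\;e_j^T\Sigma^n\big(x^*(\tilde c^n+\xi)-x_0\big)}{\lambda_j+\Sigma^n_{jj}} \tag{3.2}$$

is an unbiased estimate of $\nu^n_j$. Its second moment is at most $\Delta^2$, because $|e_j^T\Sigma^n(x-x_0)|\le\Delta(\Sigma^n_{jj})^{1/2}$ for $x\in\mathcal A$. One LP gives this estimate for all $j$.

Given a budget $T$ and a tolerance $\varepsilon\in(0,\frac12]$, the *barycentric knowledge gradient* (BKG) policy is the following.

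1. Measure each coefficient once.
2. At each later step, average (3.2) over $S=\lceil16MT^2/\varepsilon^2\rceil$ draws, and measure a coefficient $j^n$ with the largest average.
3. After $T$ measurements, implement $x^*(c^T)$.

The policy solves $O(MT^3/\varepsilon^2)$ LPs. The largest of the $M$ estimation errors has mean at most $\Delta\sqrt{M/S}$, so

$$\mathbb E\nu^n_{j^n}\ge\mathbb E\max_j\nu^n_j-\frac{\varepsilon\Delta}{2T}\qquad(n\ge M). \tag{3.3}$$

## 4. Finite-budget guarantees

Throughout this section, $\ell=\log(2M/\varepsilon)>1$. We first compare BKG with any allocation under which the optimal value is insensitive to the remaining noise. We then construct such an allocation from any policy with small opportunity cost.

### 4.1. Preliminaries

Let $a\ge0$ be a random allocation, which may depend on $c$ in any way. Define

$$F(a)=\mathbb E\big[U(\tilde c,4\Sigma(a))-V(\tilde c)\big]\ge0.$$

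This is the upward bias of the optimal value when noise is added to the objective, a quantity familiar from stochastic programming [17].

**Proposition 4.1.** *Suppose that $\sum_ja_j\le K$ almost surely, where $K\ge1$. If $T\ge M+2K\ell$, then BKG satisfies $\mathbb E\Psi^T\le F(a)+\varepsilon\Delta$.*

*Proof.* Draw $a$ independently of the run of BKG, given $c$. Fix $n\ge M$, and abbreviate $\Sigma=\Sigma^n$ and $H=H^n$. Put

$$J=\operatorname{diag}(a_j/\lambda_j),\qquad Q=(I+\Sigma^{1/2}J\Sigma^{1/2})^{-1/2}\succeq I-\tfrac12\Sigma^{1/2}J\Sigma^{1/2}.$$

Use a single Gaussian vector $Z$ to define both

$$\zeta=\Sigma^{1/2}QZ\qquad\text{and}\qquad x'=x^*(\tilde c^n+\Sigma^{1/2}Z).$$

Given the history, $c$, and $a$, the vector $\zeta$ is centered Gaussian with covariance $(\Sigma^{-1}+J)^{-1}\preceq\Sigma(a)$. Given the history, $(Z,x')$ is independent of $(c,a)$, with $\mathbb E^nx'=\bar x^n$ and $\mathbb E^nZx'^T=\Sigma^{1/2}H$. Since $x'$ is feasible,

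$$\begin{aligned}\mathbb E^nU(\tilde c,4\Sigma(a))&\ge\mathbb E^n(\tilde c+2\zeta)^Tx'\\&=(\tilde c^n)^T\bar x^n+2\,\mathbb E^n\operatorname{tr}(Q\Sigma^{1/2}H\Sigma^{1/2})\\&\ge\big(\mathbb E^nV(\tilde c)-\Psi^n\big)+2\Psi^n-\mathbb E^n\operatorname{tr}(J\Sigma H\Sigma).\end{aligned}$$

Every coefficient has been measured, so $\Sigma_{jj}\le\lambda_j$. Therefore

$$\operatorname{tr}(J\Sigma H\Sigma)=\sum_ja_j\frac{\lambda_j+\Sigma_{jj}}{\lambda_j}\nu^n_j\le2K\max_j\nu^n_j.$$

Taking expectations gives $2K\,\mathbb E\max_j\nu_j^n\ge\mathbb E\Psi^n-F(a)$. With (3.3), this yields the usual recursion for a greedy method:

$$\mathbb E\Psi^{n+1}-F(a)\le\Big(1-\frac1{2K}\Big)\big(\mathbb E\Psi^n-F(a)\big)+\frac{\varepsilon\Delta}{2T}.$$

Hence $\mathbb E\Psi^T-F(a)\le\Delta\sqrt Me^{-\ell}+\varepsilon\Delta/2\le\varepsilon\Delta$. □

Now let $\pi$ be any policy with $N\ge1$ measurements. For the rest of this section, $c^N$ and $\Sigma^N$ refer to its posterior. Set

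$$x^\pi=x^*(c^N),\qquad R(y)=V(y)-y^Tx^\pi,\qquad \xi=(\Sigma^N)^{1/2}Z.$$

The function $R$ is nonnegative, convex, and positively homogeneous, and $\mathbb ER(c)=OC^\pi(N)$. The next lemma bounds how far the objective can be perturbed while $x^\pi$ remains a good solution.

**Lemma 4.2.** *Let $\Gamma=1/(6\ell\sqrt{\rho N})$. The inequality*

$$\mathbb ER(c+\gamma c^0+\sigma\xi)\le60\big(OC^\pi(N)+\varepsilon\Delta\big)$$

*holds in each of the following cases:*

1. *$\gamma=0$ and $\sigma^2\le1/(\ell\sqrt M)$;*
2. *$\gamma=0$ and $\sigma^2\le1/\log(2D/\varepsilon)$;*
3. *$\sigma^2\le\gamma\le\Gamma$.*

*Proof.* Condition on the history of $\pi$. Let $g(z)=R(c^N+(\Sigma^N)^{1/2}z)$ and $\kappa^2=1+\sigma^2\le2$. Since $x^\pi$ is optimal for $c^N$, we have $0\le g(z)\le\Delta|z|$. Also, $\mathbb Eg(Z)=OC^\pi(N)$. We use the following bound from [15]:

$$\mathbb P\big(\chi^2_k>k+2\sqrt{kt}+2t\big)\le e^{-t}. \tag{4.1}$$

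*Case 1.* We must bound $\mathbb Eg(\kappa Z)$. At the point $\kappa Z$, the log density ratio of $\mathcal N(0,\kappa^2I)$ to $\mathcal N(0,I)$ is

$$\tfrac12\sigma^2|Z|^2-\tfrac M2\log(1+\sigma^2)\le\tfrac12\sigma^2(|Z|^2-M)+\tfrac14M\sigma^4.$$

By (4.1) with $t=2\ell$, this is at most $4$ outside an event of probability $e^{-2\ell}$. Changing measure off that event, and using Cauchy–Schwarz on it, gives

$$\mathbb Eg(\kappa Z)\le e^4\,\mathbb Eg(Z)+\Delta\sqrt{2M}e^{-\ell}\le e^4\,OC^\pi(N)+\varepsilon\Delta.$$

*Case 2.* Change coordinates so that $\Sigma^N=I$, and write $m$ for the posterior mean. The polytope still has $D$ edge directions, and its diameter is at most $\Delta$. Let

$$u(t)=\mathbb E^Ng(tZ)=U(m,t^2I)-V(m).$$

Across the normal cone of an edge, the gradient of $V$ jumps by the edge vector. The distributional Hessian of $V$ is thus a sum over edges. An edge with unit direction $d$ contributes its length, times $dd^T$, times surface measure on its normal cone. The cones of edges parallel to $d$ lie in $d^\perp$ and have disjoint relative interiors. Consequently,

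$$\nabla_m^2U(m,t^2I)=\frac1t\sum_dw_d(t)\,dd^T,\qquad 0\le w_d(t)\le\Delta\,\phi(d^Tm/t),$$

where the sum has $D$ terms.

The heat equation gives $u'(t)=t\operatorname{tr}\nabla_m^2U=\sum_dw_d(t)$. Differentiating the identity $U(m,t^2I)=tU(m/t,I)$ twice gives

$$t\,u''(t)=t^{-1}m^T\nabla_m^2U(m,t^2I)\,m=\sum_d(d^Tm/t)^2w_d(t).$$

Let $r^2=2\log(2D/\varepsilon)>2$, and split this sum according to whether $|d^Tm|\le rt$. The function $z^2\phi(z)$ decreases for $z\ge r$, and $D\phi(r)\le\varepsilon$. Hence $tu''\le r^2(u'+\varepsilon\Delta)$, so $(u'(t)+\varepsilon\Delta)t^{-r^2}$ is nonincreasing. Since $u(0)=0$,

$$u(\kappa)\le\kappa\int_0^1\big(u'(\kappa t)+\varepsilon\Delta\big)dt\le\kappa^{r^2+1}\big(u(1)+\varepsilon\Delta\big).$$

As $\sigma^2\le2/r^2$, we have $\kappa^{r^2+1}\le e^{3/2}$. Now average over the history.

*Case 3.* Put $b=c^N-c^0$ and $w=-\frac\gamma{1+\gamma}(\Sigma^N)^{-1/2}b$. Given the history, $c+\gamma c^0+\sigma\xi$ has mean $(1+\gamma)c^N-\gamma b$ and covariance at most $(1+\gamma)^2\Sigma^N$. By convexity and homogeneity,

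$$\mathbb ER(c+\gamma c^0+\sigma\xi)\le(1+\gamma)\,\mathbb Eg(w+Z). \tag{4.2}$$

To bound $w$, let $j_n$ be the $n$th coefficient measured by $\pi$, and let $y_n$ be the observation minus $c^0_{j_n}$. The nonnegative quadratic function

$$z\mapsto z^T(\Sigma^0)^{-1}z+\sum_n(y_n-z_{j_n})^2/\lambda_{j_n}$$

is minimized at $b$, with value $\sum_ny_n^2/\lambda_{j_n}-b^T(\Sigma^N)^{-1}b$. Splitting $y_n$ into signal and noise therefore gives

$$b^T(\Sigma^N)^{-1}b\le2\rho N\max_j\frac{(c_j-c_j^0)^2}{\Sigma^0_{jj}}+2\chi^2_N. \tag{4.3}$$

The maximum exceeds $6\ell$ with probability at most $2Me^{-3\ell}\le e^{-2\ell}$. By (4.1), $\chi_N^2>8N\ell$ with probability at most $e^{-2\ell}$. Outside these events, $|w|^2\le28\gamma^2\rho N\ell\le1/\ell$. For such $w$, we have $w^TZ\le2$ except with conditional probability $e^{-2\ell}$.

Thus the log density ratio $w^TZ+|w|^2/2$ of $\mathcal N(w,I)$ to $\mathcal N(0,I)$ is at most $3$, outside an event of probability $3e^{-2\ell}$. Taking expectations in (4.3) also gives $\mathbb E|w|^2\le4\gamma^2\rho NM\le M$. As in Case 1,

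$$\mathbb Eg(w+Z)\le e^3\,OC^\pi(N)+\Delta\sqrt{6M}e^{-\ell}.$$

Substituting in (4.2), with $1+\gamma\le2$, finishes the proof. □

### 4.2. Main result

**Theorem 4.3.** *There is an absolute constant $C$ such that the following statements hold for every instance of the model of section 2, every $N\ge1$, and every $\varepsilon\in(0,\frac12]$.*

*(a) Let $L=\min\{\ell\sqrt M,\ \log(2D/\varepsilon)\}$. If $T\ge C\ell L\,(N+N_0)$, then BKG with $\gamma=0$ satisfies*

$$OC^{BKG}(T)\le OC^*(N)+2\varepsilon\Delta.$$

*(b) Let $\eta\in(0,1]$. If $T\ge C\eta^{-3}\ell^2\sqrt{\rho N}\,(N+N_0)$, then BKG with $\gamma=\eta\Gamma/(180+\eta)$ satisfies*

$$OC^{BKG}(T)\le(1+\eta)\,OC^*(N)+3\varepsilon\Delta.$$

*Proof.* Fix a policy $\pi$, and put $X=OC^\pi(N)+\varepsilon\Delta$. In part (a), take $\tau=1/60$ and $\sigma^2=1/L$. In part (b), take $\tau=\eta/180$ and $\sigma^2=\gamma=\tau\Gamma/(1+\tau)$.

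Let $a^\pi$ be the allocation made by $\pi$, and let $a^0$ attain the minimum that defines $N_0$. Set

$$B=\lceil4/(\tau\sigma)^2\rceil,\qquad a=B(a^\pi+a^0).$$

Then $\Sigma(a)^{-1}\succeq B(\Sigma^N)^{-1}$, so $4\Sigma(a)\preceq\tau^2\sigma^2\Sigma^N$. It follows that

$$F(a)\le\mathbb E\big[V(\tilde c+\tau\sigma\xi)-V(\tilde c)\big]\le\tau\,\mathbb E\big[V(\tilde c+\sigma\xi)-V(\tilde c)\big]\le\tau\,\mathbb ER(\tilde c+\sigma\xi)\le60\tau X.$$

The second step uses convexity. The third uses $V(\tilde c)\ge\tilde c^Tx^\pi$ and $\mathbb E\xi^Tx^\pi=0$, and the last is Lemma 4.2. For large enough $C$, Proposition 4.1 applies with $K=B(N+N_0)$ and gives

$$\mathbb E\Psi^T\le60\tau X+\varepsilon\Delta.$$

Let $\bar x$ be the barycenter $\bar x^n$ of BKG at the final time. The decision $x^*(c^T)$ is at least as good as $\bar x$ in expectation. When $\gamma=0$, the opportunity cost of $\bar x$ is $\mathbb E\Psi^T$, which proves (a) after taking the infimum over $\pi$.

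For (b), we remove the tilt using the identity $c=(1+\tau)\tilde c-\tau(c+\Gamma c^0)$. It implies

$$c^T(x^\pi-\bar x)\le(1+\tau)\big(V(\tilde c)-\tilde c^T\bar x\big)+\tau R(c+\Gamma c^0).$$

Take expectations, and apply Case 3 of Lemma 4.2 with tilt $\Gamma$ and $\sigma=0$. This gives

$$OC^{BKG}(T)\le OC^\pi(N)+2(60\tau X+\varepsilon\Delta)+60\tau X\le(1+\eta)\,OC^\pi(N)+3\varepsilon\Delta.\qquad\square$$

Many LPs have exponentially many vertices but few edge directions [19]. For polymatroids and their base polytopes, including spanning trees, $D\le M^2$. For these, the budget in (a) is a polylogarithmic multiple of $N+N_0$. For a polytope defined by $k$ equations and by bounds on the variables, every edge direction is a circuit of the constraint matrix. Then $D\le M^{k+1}$, and the multiple is $\tilde O(k+1)$.

## 5. A matching lower bound

A *solver policy* learns about $\mathcal A$ only by submitting vectors $y\ne0$ and receiving $x^*(y)$. Its other computations are unrestricted, and it is credited with the decision $x^*(c^T)$ at the end. If $\mathcal A$ is random, the policy may know its distribution. The benchmark $OC^*$ is still computed for the realized $\mathcal A$. BKG is a solver policy.

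**Theorem 5.1.** *For every $\delta\in(0,\frac12)$ there is $\alpha>0$ with the following property. For all sufficiently large $N$ and all $M\ge N$, the unit model admits a prior mean $c^0$ and a random polytope $\mathcal A$, independent of $c$, with*

$$\mathbb E\Delta\le N\qquad\text{and}\qquad\mathbb E\,OC^*(N)\le N^\alpha,$$

*such that every solver policy $\pi$ making at most $\exp(N^{\alpha/2})$ calls and $T\le MN^{1/2-\delta}$ measurements has*

$$\mathbb E\,OC^\pi(T)\ge N^{2\alpha}.$$

With $\varepsilon=1/N$, the additive errors in Theorem 4.3 average at most $3$ on these instances. Taking $M=N$ shows that $\sqrt M$ in part (a) cannot be replaced by a smaller power. Taking $M$ polynomial in $N$ shows the same for $\sqrt N$ in part (b), and shows that $N_0$ cannot be omitted.

As in oracle lower bounds for submodular optimization [22], we hide a useful structure beneath an uninformative one. Here the hidden LP is cheap to learn, and its optimal value is concentrated far more tightly than the Gaussian Poincaré inequality predicts (see [7] for this phenomenon). A public LP with a slightly higher value can therefore conceal it from the solver. The public LP is expensive to learn.

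### 5.1. The hidden program

Choose an integer $h\ge15$ with $(h-14)/(2h+11)>\frac12-\delta$, and let $s=\lfloor N^{1/(2h+11)}\rfloor$. In this section $s$ is large, and implied constants depend only on $h$.

Reserve one coordinate, numbered $0$, and arrange the others in $p=\lfloor(M-1)/2\rfloor$ pairs, ignoring any remainder. Until the last step of the proof, $c_0=1$ is known and the other coefficients are independent standard normals.

Take a tree of height $h$ in which each internal node has $s^2$ children, divided into $s$ groups of $s$. A *transversal* at a node consists of one child from each group. The *secret* $\omega$ has two independent parts:

- a uniformly random injection $\iota$ of the $s^{2h}$ leaves into the pairs;
- independent standard Gumbel variables $G_{u,I}$, one for each internal node $u$ and each transversal $I$ at $u$.

Let $\theta_i=2\cdot8^{-i}$. For a leaf $v$ and a node $u$ of height $i\ge1$, define

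$$Y_v(y)=|y_{\iota(v)}|,\qquad Y_u(y)=\max_I\Big\{\sum_{v\in I}Y_v(y)+\frac{y_0\,G_{u,I}}{\theta_i}\Big\}, \tag{5.1}$$

where $|\cdot|$ is the Euclidean norm. Let $W_\omega$ be the value at the root. It is sublinear, so it is the support function of a compact convex set.

A *selection* chooses a transversal at the root, then at each chosen child, and so on. It reaches $s^h$ leaves. Put $\mu=\mathbb EW_\omega(c)$ and $\beta=8^{-h}/2$.

**Lemma 5.2.** *We have $s^h\le\mu\le s^{h+1}$ and $\mathbb E\exp\big(2\beta(W_\omega(c)-\mu)\big)=O(1)$.*

*Proof.* The values $Y=Y_v(c)$ at any one height $i$ are independent and identically distributed. We show by induction that there are numbers $b_i$ with

$$\mathbb Ee^{t(Y-b_i)}=O(1)\qquad\text{for }|t|\le8^{-i}. \tag{5.2}$$

For leaves this holds with $b_0=0$.

Assume (5.2) at height $i-1$. For the children $v$ of a node $u$ of height $i$, put $X_v=e^{\theta_iY_v}/\mathbb Ee^{\theta_iY_v}$. Since $4\theta_i=8^{-(i-1)}$, both $\mathbb EX_v^4$ and $\mathbb EX_v^{-2}$ are $O(1)$. Let $A_k$ be the average of $X_v$ over the $k$th group.

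The Gumbel-max identity (see [12]) states that, for fixed numbers $z_I$, the variable $\max_I(z_I+G_I)-\log\sum_Ie^{z_I}$ is standard Gumbel. The sum over transversals factors over the groups, so

$$\theta_i(Y_u-b_i)=\sum_{k=1}^s\log A_k+G,\qquad b_i=\frac s{\theta_i}\log\big(s\,\mathbb Ee^{\theta_iY_v}\big),$$

where $G$ is standard Gumbel and independent of the children.

We have $\mathbb EA_k=1$ and $\mathbb E(A_k-1)^4=O(s^{-2})$. By Jensen's inequality, $\mathbb EA_k^{-2}=O(1)$. Hence, by Cauchy–Schwarz,

$$\mathbb EA_k^{-1}=1+\mathbb E\frac{(A_k-1)^2}{A_k}=1+O(1/s).$$

For $|r|\le\frac12$, it follows that $\mathbb EA_k^r\le1+O(1/s)$, while $\mathbb Ee^{rG}\le2$. Multiplying these $s+1$ bounds proves (5.2) at height $i$.

Jensen's inequality and (5.2) give $|\mu-b_h|=O(1)$, and the moment bound follows. Since $b_i=s(b_{i-1}+O(\log s))$, we have $\mu=O(s^h\log s)$. Any fixed selection shows that $\mu\ge s^h$, because a leaf has mean above one and a Gumbel variable has positive mean. □

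### 5.2. Learning with and without the secret

A policy that knows $\omega$ can estimate the values of subtrees and discard most of them before measuring more precisely. A one-level form of this idea appears in [16].

**Lemma 5.3.** *There is a policy that knows $\omega$, makes $N$ measurements, and has $\mathbb EW_\omega(c^N)\ge\mu-1$.*

*Proof.* The policy works upward in rounds $i=0,\dots,h$. Some internal nodes will be *settled*, which means that their transversal is fixed. Let $\tilde Y_v$ be defined by (5.1) with all settled choices imposed. The *live* leaves of $v$ are the leaves on which $\tilde Y_v$ depends.

In round $i$, for each node $v$ of height $i$, measure both coordinates of each of its live leaves $s^{i+9}$ times. Let $\hat Y_v$ be the resulting posterior mean of $\tilde Y_v(c)$. At each node of height $i+1$, evaluate the transversals using these estimates. Settle the node on the best transversal if its lead exceeds $2s^{-3}$.

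*Accuracy.* The function $\tilde Y_v$ is $s^{i/2}$-Lipschitz in its live coordinates, whose posterior variances are at most $s^{-i-9}$. An $l$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2l^2)}$ [5, Theorem 5.6]. Thus

$$\mathbb P\big(|\hat Y_v-\tilde Y_v(c)|>s^{-4}\big)\le2e^{-s/2}.$$

Call an internal node *close* if its two best transversals in (5.1), at $y=c$, differ in value by at most $4s^{-3}$. Suppose that all estimates are within $s^{-4}$. By induction on height, every settled choice is correct, $\tilde Y_v(c)=Y_v(c)$ for all $v$, and every internal node that is not close is settled.

*Cost.* Condition on the children of a node of height $i$, and let $w_I$ be the probability that $I$ is the best transversal. The probability that some transversal wins by more than $z$ is

$$\sum_I\frac{w_Ie^{-\theta_iz}}{w_Ie^{-\theta_iz}+1-w_I}\ge e^{-\theta_iz}.$$

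Since $\theta_i\le1/4$, a node is close with probability at most $s^{-3}$. These events are independent among siblings. A node therefore has more than $10h$ close children with probability at most $(s^2\cdot s^{-3})^{10h}$.

Say that the run *succeeds* if all estimates are accurate and no node has more than $10h$ close children. By a union bound, it fails with probability at most $2s^{-8h}$.

Let $k_i=((10h+1)s)^i$. On success, a node of height $i$ has at most $k_i$ live leaves if it is not close, and at most $sk_i$ otherwise. Indeed, the inductive bounds in the two cases are $sk_{i-1}+10hsk_{i-1}$ and $s^2k_{i-1}+10hsk_{i-1}$. Round $i$ thus uses at most

$$s^{2(h-i)}\cdot sk_i\cdot2s^{i+9}=O(s^{2h+10})$$

measurements, and the total is below $N$. We stop the policy if it reaches $N$ measurements, and otherwise spend the remainder arbitrarily.

*Value.* Regard $W_\omega$ as a function of the unknown coefficients. By convexity,

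$$\mu-\mathbb EW_\omega(c^N)\le\mathbb E\sum_j(c_j-c^N_j)\,\partial_jW_\omega(c). \tag{5.3}$$

Call $j$ *precise* if it was measured at least $s^{h+9}$ times. Apply Lemma 3.2(a) to $W_\omega$, conditionally on $\omega$. The precise coordinates contribute

$$\mathbb E\sum_{j\text{ precise}}\Sigma^N_{jj}H^N_{jj}\le s^{-h-9}\,\mathbb E\operatorname{tr}H^0.$$

By (3.1), $\mathbb E\operatorname{tr}H^0$ is the expected sum of $|c_{\iota(v)}|$ over the leaves of the optimal selection. This is $O(s^h\sqrt{\log s})$, so the contribution is $o(1)$.

On success, the optimal selection uses only precise coordinates. The gradient has norm $s^{h/2}$ and is supported on the $2s^{2h}$ coordinates in the range of $\iota$. By Cauchy–Schwarz, the other terms of (5.3) contribute at most $s^{h/2}(2s^{2h})^{1/2}(2s^{-8h})^{1/2}=o(1)$. □

The next lemma, proved in the appendix, gives the gain available at a poorly measured leaf.

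**Lemma 5.4.** *Let $y\in\mathbb R^2$, let $i$ index a coordinate of smallest absolute value, and let $0<\sigma\le1$. Then*

$$\mathbb E|y+\sigma Ze_i|-|y|\ge\frac{\sigma^2}{14(|y|+1)}.$$

**Lemma 5.5.** *Let $m$ be the final posterior mean of a policy that does not depend on $\omega$ and makes at most $Ms^{h-14}$ measurements. Then*

$$\mathbb E\,e^{\beta(W_\omega(m)-\mu)}=O(e^{-\beta s^3}).$$

*Proof.* Call a pair *loose* if it received at most $s^{h-7}$ measurements and its part of $m$ has squared norm at most $s^7$. At most $Ms^{-7}\le3ps^{-7}$ pairs violate the first condition.

Let $m'$ be the part of $m$ on all the pairs. Jensen's inequality gives $\mathbb Ee^{|m'|^2/4}\le2^p$, so $|m'|^2\le8p$ except with probability $e^{-p}$. In that case, the fraction of pairs that are not loose is at most $11s^{-7}\le s^{-6}$.

There are at most $(s^s)^{1+s+\dots+s^{h-1}}\le s^{2s^h}$ selections, and $\iota$ is independent of the history. The probability that some selection has half or more of its leaves on pairs that are not loose is therefore at most

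$$e^{-p}+s^{2s^h}\,2^{s^h}s^{-3s^h}\le2e^{-s^h}.$$

Let $E$ be the complementary event.

Condition on $\omega$ and the history. Keep the selection that is optimal for $m$, and evaluate it at $c$. By Jensen's inequality, no leaf loses value in expectation. By Lemma 5.4, each loose leaf gains at least

$$\frac1{14(1+s^{h-7})(s^{7/2}+1)}\ge2s^{3-h}.$$

On $E$, the conditional mean of $W_\omega(c)$ is thus at least $W_\omega(m)+s^3$. Off $E$, it is at least $W_\omega(m)$. Jensen's inequality and Cauchy–Schwarz now give

$$\mathbb Ee^{\beta(W_\omega(m)-\mu)}\le e^{-\beta s^3}\,\mathbb Ee^{\beta(W_\omega(c)-\mu)}+\Big(2e^{-s^h}\,\mathbb Ee^{2\beta(W_\omega(c)-\mu)}\Big)^{1/2}.$$

The result follows from Lemma 5.2. □

### 5.3. Proof of Theorem 5.1

**The public program.** Let $q=\beta\mu\ge2$, and define

$$\bar W(y)=e^{2s/q}\big(\mathbb E_\omega W_\omega(y)_+^q\big)^{1/q}.$$

This function is finite, does not depend on $\omega$, and is sublinear by Minkowski's inequality. Markov's inequality gives

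$$\mathbb P_\omega\big(W_\omega(y)>\bar W(y)\big)\le e^{-2s}\qquad\text{for every }y. \tag{5.4}$$

Since $w_+\le\mu e^{(w-\mu)/\mu}$, every random $y$ independent of $\omega$ satisfies

$$\big\|\max\{\bar W(y),W_\omega(y)\}\big\|_{L^q}\le\mu\Big(2e^{2s}\,\mathbb Ee^{\beta(W_\omega(y)-\mu)}\Big)^{1/q}. \tag{5.5}$$

Choose a polytope $\mathcal A_0$ whose support function $V_0$ satisfies $\bar W(y)<V_0(y)\le\bar W(y)+|y|/M$ for $y\ne0$. In (5.1), replace the Euclidean norm by the support function of a sufficiently fine polygon inscribed in the unit disc. This gives the support function $W'_\omega$ of a polytope, with $0\le W_\omega(y)-W'_\omega(y)\le|y|/M$.

Let $\mathcal A$ be the convex hull of the two polytopes, so that $V=\max\{V_0,W'_\omega\}\ge0$. At $c$, and at any posterior mean, the approximation errors are $o(1)$ in $L^2$.

**The optimal policy.** Apply (5.5) with $y=c$, together with Lemma 5.2. We obtain

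$$\mu-1\le\mathbb EV(c)\le\|V(c)\|_{L^2}\le\mu e^{O(s)/\mu}+1=\mu+O(s). \tag{5.6}$$

Lemma 5.3 then gives $\mathbb E\,OC^*(N)=O(s)$.

**Solver policies.** Consider a solver policy with at most $e^s$ calls and $T\le Ms^{h-14}$ measurements. Run it on $\mathcal A_0$ and on $\mathcal A$, using the same $c$, noise, and internal randomness. The first run is independent of $\omega$. Let $m$ be its final posterior mean.

Whenever $W_\omega(y)\le\bar W(y)$ and $y\ne0$, the two polytopes have the same optimal face for $y$. By (5.4), the runs therefore coincide except with probability $e^{-s}$. By (5.5) and Lemma 5.5,

$$\mathbb EV(m)\le\mu e^{-s^3/(2\mu)}+1\le\mu-s^3/4+1.$$

For the run on $\mathcal A$, Jensen's inequality gives $\|V(c^T)\|_{L^2}\le\|V(c)\|_{L^2}\le2\mu$. Hence

$$\mathbb EV(c^T)\le\mathbb EV(m)+2\mu e^{-s/2}.$$

Combining these bounds with (5.6) shows that the policy has expected opportunity cost at least $s^3/5$.

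**Passing to the unit model.** Multiply coordinate $0$ of $\mathcal A$ by $1/\Lambda$, and give $c_0$ the prior $\mathcal N(\Lambda,1)$ with unit noise. This is equivalent to leaving $\mathcal A$ unchanged and letting $c_0\sim\mathcal N(1,\Lambda^{-2})$.

A policy for this problem can be simulated in the previous one, with the measurements of $c_0$ treated as internal randomness. The function $V$ is Lipschitz in $y_0$, with a constant that is integrable in $\omega$. Thus all expected opportunity costs change by $o(1)$ as $\Lambda\to\infty$, uniformly over policies. The projection of $\mathcal A$ on the other coordinates has diameter $O(s^{h/2})$, so $\mathbb E\Delta\le N$ for large $\Lambda$.

Finally, take $\alpha=6/(5(2h+11))$, so that $N^\alpha\sim s^{6/5}$. For large $N$, the bound $O(s)$ is below $N^\alpha$, and $s^3/6\ge N^{2\alpha}$. Also, $N^{\alpha/2}\le s$ and $N^{1/2-\delta}\le s^{h-14}$. □

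## 6. Conclusion

A one-step look-ahead, applied to the posterior mean of the optimal solution, competes with the Bayes-optimal measurement policy at finite budgets. Among policies that make polynomially many solver calls, its worst-case budget has the best possible exponent. In the unit model with $M^{\Omega(1)}\le N\le M$, the budget needed to come within a fixed factor above one of $OC^*(N)$, with inverse-polynomial additive error relative to $\Delta$, is $MN^{1/2+o(1)}$.

Two questions remain open. The polytopes of section 5 are not given by short lists of constraints, so our lower bound does not exclude better policies that read an explicit constraint matrix. We also have not shown that the factor $\sqrt M$ is needed when $N$ is much larger than $N_0$.

## Appendix. Proofs

### A.1. Proof of Lemma 5.4

For $t\in\mathbb R$, let $r_\pm=|y\pm te_i|$. Then $r_+^2+r_-^2=2|y|^2+2t^2$. Since $2y_i^2\le|y|^2$,

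$$r_+^2r_-^2=(|y|^2+t^2)^2-4y_i^2t^2\ge|y|^4.$$

Thus $(r_++r_-)/2\ge(|y|^2+t^2/2)^{1/2}$. For $|t|\ge\sigma$, this exceeds $|y|$ by at least $\sigma^2/(4|y|+2)$. Take $t=\sigma Z$, and use symmetry and $\mathbb P(|Z|\ge1)>0.3$. □

### A.2. Proof of Proposition 3.1

The feasible region is a product of two blocks. The first is $\{0\le x_1=\dots=x_k\le1\}$, with prior means $-1/\sqrt k$. Its value is the positive part of the sum of its coefficients. While this block is unmeasured, its opportunity cost is $\sqrt k\,\mathbb E(Z-1)_+$, and each of its KG factors is

$$\mathbb E\big(Z/\sqrt2-\sqrt k\big)_+\le e^{-k}.$$

By [2], the unit disc can be approximated to accuracy $\epsilon$ by the projection of a polytope with $O(\log(1/\epsilon))$ variables and constraints. Scaling down the auxiliary variables, we obtain a polytope of size $O(k)$ within Hausdorff distance $e^{-2k}$ of a unit disc in a coordinate plane. This is the second block, and its prior means are zero.

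Suppose that $n\le e^{k/3}$ and that the posterior mean of the second block has norm at most $k$. One measurement changes the mean of a coefficient by a centered Gaussian of variance at least $(n+2)^{-2}$. By Lemma 5.4, one of the two disc coordinates has KG factor at least

$$\frac1{14(k+1)(n+2)^2}-(2k+1)e^{-2k}>e^{-k}.$$

Hence KG does not measure the first block at time $n$.

By Doob's inequality, the posterior mean of the second block ever exceeds norm $k$ with probability $O(1/k)$. The first block is therefore still unmeasured at time $T$ with probability at least $1/2$, and $OC^{KG}(T)=\Omega(\sqrt k)$.

On the other hand, measuring each coefficient $M$ times leaves covariance $I/(M+1)$. By Lemma 3.2, the resulting opportunity cost is at most $\operatorname{tr}(H^0)/(M+1)\le\Delta\sqrt M/(M+1)$. This is $O(1)$, because $\Delta=O(\sqrt k)$. □
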